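\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MAP}{\mathrm{MAP}}

\title{A Short Proof of Tractable Inference in\\
Credal Sentential Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Credal sentential decision diagrams} are logic circuits carrying a set of
mass functions at each disjunctive gate. Mattei, Antonucci, Mau\'a, Facchini and
Villanueva Llerena gave polynomial-time algorithms for (i) marginal bounds,
(ii) conditional bounds and (iii) the robustness of a most probable explanation.
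The first is exact on every circuit, the other two on singly connected ones.
We derive their four correctness theorems, under the same hypotheses, from one
chain of inequalities and one product identity. The chain settles (i) and (ii)
together. The identity turns (iii) into an ordinary max-product computation with
fixed weights. As it does not depend on the topology, it also decides robustness
exactly on multiply connected circuits, a problem those authors left open.
\end{abstract}

\section{Introduction}

Sentential decision diagrams (SDDs) \cite{sdd} represent logical constraints, and
their probabilistic version (PSDDs) \cite{psdd} represents mass functions obeying
such constraints. Mattei et al.\ \cite{csdd} let the local parameters range over
credal sets, obtaining \emph{credal} SDDs (CSDDs). Their main result is that
marginal inference, conditional inference and the robustness analysis of maximum
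a posteriori (MAP) inference remain tractable. It consists of Theorems 3--6 of
\cite{csdd}, each proved by its own induction, in which an optimisation over the
whole model is moved through the sums, products or quotients at a node.

The algorithms descend from those for credal sum-product networks
\cite{cspn,selective}. Choosing a lower or an upper bound according to the sign
of a message goes back at least to work on imprecise Markov trees \cite{trees}.
Later, Wijk et al.\ \cite{wijk} obtained bounds by untying shared parameters in a
circuit, and Montalv\'an Hern\'andez et al.\ \cite{beyond} studied expectations
of factorising functions in credal circuits that are not trees.

Here all four theorems are deduced from two short lemmas.
\begin{itemize}
\item[(i)] Lower marginals, upper marginals and conditionals are computed by a
single recursion on pairs (node, sign). One chain of inequalities shows that it
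gives a bound, attained unless some node is reached with both signs. For marginals
the sign never changes, and in a singly connected circuit no node is reached
twice. This yields Theorems 3 and 4 of \cite{csdd}.
\item[(ii)] The probability of a complete configuration has exactly one factor for
each node of the vtree. A ratio of two such probabilities can thus be maximised
factor by factor, with no induction. What remains is a precise MAP problem.
This yields Theorems 5 and 6 of \cite{csdd}.
\end{itemize}
No minimum is ever exchanged with a sum or with a signed product. These are the
delicate steps in \cite{csdd}: the first needs a common minimiser for shared nodes,
and the second fails for a negative factor unless the bound is switched. We use no
theorem about PSDDs or CSDDs. The conservative behaviour on multiply connected
circuits, argued separately in \cite{csdd}, is proved along the way.

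The monotonicity behind (i) also underlies the earlier algorithms; our contribution
there is to merge the cases into one argument. The idea in (ii) of running MAP on
locally maximised ratios is due to De Bock, de Campos and Antonucci \cite{debock},
who used it for graphical models. Reading a probability as a product along a
subcircuit is standard \cite{chan}. What we add is that the vtree aligns the factors
of any two subcircuits, so that the idea applies even when nodes are shared.

Section \ref{sec:ex} gives a small example and Section \ref{sec:back} the
definitions. The results are stated in Sections \ref{sec:sum} and \ref{sec:map},
and Section \ref{sec:conc} concludes. The appendix contains the proofs.

\section{A Demonstrative Example}\label{sec:ex}

Take Boolean variables $A,B$ and the circuit $r=(A\wedge b)\vee(\neg A\wedge b)$.
The two branches have weights $\alpha$ and $1-\alpha$. They share the input $b$,
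which makes $B$ true with probability $\beta$. Let
$\alpha,\beta\in[\frac47,\frac67]$. The three kinds of query lead to
\[
\alpha\beta+(1-\alpha)\beta,\qquad
(1-\mu)\alpha\beta-\mu(1-\alpha)\beta,\qquad
\frac{1-\alpha}{\alpha}\cdot\frac{\beta}{\beta}.
\]
The first expression is $\PP(B)$. Both occurrences of $\beta$ should be small to
minimise it, so sharing is harmless. The second has the sign of $\PP(A|B)-\mu$.
Its two occurrences of $\beta$ pull in opposite directions, which cannot happen
without sharing. The third is $\PP(\neg A,B)/\PP(A,B)$. Once grouped as shown,
its factors have no parameter in common, and sharing is again harmless.

\section{Background}\label{sec:back}

\subsection{Sentential Decision Diagrams}

A \emph{vtree} is a full binary tree whose leaves are distinct Boolean variables.
Each SDD node $n$ is \emph{normalised} for a vtree node $v$, and its variables are
the leaves under $v$. If $v$ is a leaf, $n$ is a \emph{terminal} node: a literal or
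a constant. Otherwise $n$ is a \emph{decision} node, a list of \emph{elements}
$(p_i,s_i)$ standing for $\bigvee_i p_i\wedge s_i$. The \emph{primes} $p_i$ are
normalised for the left child of $v$ and form a partition. The \emph{subs} $s_i$
are normalised for the right child. The SDD is \emph{singly connected} if only one
path of elements leads from the root to each node.

Throughout, $\e$ is an observation of some variables, $\z$ is a complete
configuration, and $\z\sim\e$ means that they agree. When used at a node, both are
restricted to its variables.

\subsection{Probabilistic Sentential Decision Diagrams}

Elements with sub $\bot$ have weight zero in \cite{csdd} and contribute zero to
every sum and maximum below, so we delete them. The \emph{options} of a node are
its remaining elements or, for a terminal node, the states that satisfy it. Let
$\theta$ give a weight $\theta_{n,i}>0$ to each option $i$ of each node $n$.

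Let $n$ be normalised for $v$. A configuration $\z\models n$ satisfies exactly one
option of $n$. If this is an element, $\z$ satisfies one option of its prime and
one of its sub, and so on. Hence $\z$ \emph{visits one node, and selects one
weight, at each vtree node in the subtree rooted at $v$}. Let $\PP^\theta_n(\z)$
be the product of the selected weights, and zero if $\z\not\models n$. At a
decision node this means
\begin{equation}\label{eq:psdd}
\PP^\theta_n(\z)=\sum_i\theta_{n,i}\,\PP^\theta_{p_i}(\z)\,\PP^\theta_{s_i}(\z),
\qquad\text{with at most one nonzero term.}
\end{equation}
When each $\theta_n=(\theta_{n,i})_i$ sums to one, this is the usual definition of
a PSDD. We often omit the superscript.

\subsection{Credal Sentential Decision Diagrams}

A CSDD gives each node a nonempty polytope $\KK_n$ of strictly positive mass
functions on its options \cite[Definition 5]{csdd}. The compatible PSDDs are the
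points $\theta$ of $\Theta=\prod_n\KK_n$. Lower and upper bars on a function of
$\theta$ denote its minimum and maximum over $\Theta$.

In \cite{csdd} bounds are taken over the \emph{strong extension}, the convex hull
of $\{\PP_n^\theta:\theta\in\Theta\}$. This makes no difference. Each quantity to be
bounded is a ratio $L/L'$ of linear functions of $\PP_n$ with $L'>0$ (possibly
$L'=1$), and the inequalities $L\le\kappa L'$ and $L\ge\kappa L'$ are preserved by
convex combinations.

\section{Marginal and Conditional Inference in CSDDs}\label{sec:sum}

A conditional query specifies a state $x$ of an unobserved variable $X$ and a
threshold $\mu\in[0,1]$. A marginal query has no $X$. Put
\[
F_n=\begin{cases}
(1-\mu)\PP_n(x,\e)-\mu\,\PP_n(\neg x,\e)&\text{if $X$ is a variable of $n$,}\\
\PP_n(\e)&\text{otherwise.}
\end{cases}
\]
In an element $(p_i,s_i)$, let $w_i$ be a member that does not have $X$ among its
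variables (the sub, if both qualify), and let $u_i$ be the other member.

Algorithms 3 and 4 of \cite{csdd} compute messages $\lo\pi$ and $g$, the latter
being needed only at nodes containing $X$. At terminal nodes,
$\lo\pi(n)=\lo\PP_n(\e)$ and $g(n)=\lo F_n$. At decision nodes,
\begin{align}
\lo\pi(n)&=\min_{t\in\KK_n}\sum_i t_i\,\lo\pi(p_i)\,\lo\pi(s_i),\label{eq:marg}\\
g(n)&=\min_{t\in\KK_n}\sum_i t_i\,g(u_i)\cdot
\begin{cases}\lo\pi(w_i)&\text{if }g(u_i)\ge0,\\
\up\pi(w_i)&\text{if }g(u_i)<0,\end{cases}\label{eq:cond}
\end{align}
where $\up\pi$ is defined like $\lo\pi$ with maxima in place of minima.

\begin{theorem}[{contains \cite[Theorems 3 and 4]{csdd}}]\label{th:sum}
Let $n$ be a node of a CSDD.
\begin{itemize}
\item[(i)] $\lo\pi(n)=\lo\PP_n(\e)$ and $\up\pi(n)=\up\PP_n(\e)$.
\item[(ii)] If $X$ is a variable of $n$, then $g(n)\le\lo F_n$, with equality if the
CSDD is singly connected.
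\end{itemize}
\end{theorem}

We treat the three messages as one. A \emph{call} is a pair $(n,\eps)$ with
$\eps=\pm1$. Its value is $m(n,\eps)=\min_{\KK_n}\eps F_n$ at a terminal node, and
\begin{equation}\label{eq:signed}
m(n,\eps)=\min_{t\in\KK_n}\sum_i t_i\,|a_i|\,m(w_i,\eps_i)
\end{equation}
at a decision node. Here $a_i=m(u_i,\eps)$, and $\eps_i$ is the sign of $a_i$, with
$\eps_i=\eps$ if $a_i=0$. The calls \emph{reached} from $(n,\eps)$ are the call
itself and those reached from the $(u_i,\eps)$ and the $(w_i,\eps_i)$. We say that
$\theta$ \emph{solves} $(n,\eps)$ if $\theta_n$ attains the minimum defining
$m(n,\eps)$.

\begin{lemma}\label{lem:chain}
Every $\theta\in\Theta$ satisfies $\eps F_n(\theta)\ge m(n,\eps)$. Equality holds if
$\theta$ solves all the calls reached from $(n,\eps)$.
\end{lemma}

The recursion takes at most two local linear programs per node. If $\e$ is
consistent with the root $r$, then $F_r=\PP_r(\e)\,[\PP_r(x|\e)-\mu]$ with
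$\PP_r(\e)>0$. So $\lo F_r$ has the sign of $\lo\PP_r(x|\e)-\mu$, and bisection on
$\mu$ finds the lower conditional probability in a singly connected CSDD. For any
topology, $g(r)>0$ certifies that $\lo\PP_r(x|\e)>\mu$.

\begin{example}
In Section \ref{sec:ex}, query $A$ given $B$ with $0<\mu<1$. Then $a_1=1-\mu$ and
$a_2=-\mu$, so $b$ is reached with both signs. We get $g(r)=(16-34\mu)/49$, which
vanishes at $\frac8{17}$, below the exact lower probability $\frac47$.
\end{example}

\section{Robustness of MAP Inference}\label{sec:map}

Let $c$ be any positive weights, normalised or not. At a terminal node, let
$\MAP_c(n)$ be the largest weight of an option that agrees with $\e$, or zero if
there is none. At a decision node, let
\begin{equation}\label{eq:map}
\MAP_c(n)=\max_i\;c_{n,i}\,\MAP_c(p_i)\,\MAP_c(s_i).
\end{equation}
This is the usual max-product pass. Algorithm 5 of \cite{csdd} computes
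$M=\MAP_{\up\theta}$, with the weights $\up\theta_{n,i}=\max_{\KK_n}\theta_{n,i}$.

Fix $\z^*\sim\e$, for instance a MAP configuration of a compatible PSDD. For a node
with $\z^*\models n$, the quantity of interest is
\[
R(n)=\max_{\z\sim\e}\,\max_{\theta\in\Theta}\frac{\PP_n(\z)}{\PP_n(\z^*)}.
\]
Algorithm 6 of \cite{csdd} computes a message $V(n)$ as follows. At a terminal node
$V(n)=1$, unless $n$ is an unobserved $\top$ whose true state has weight in
$[\ell,h]$. In that case $V(n)$ is $\max\{1,\frac{1-\ell}{\ell}\}$ if $\z^*$ makes
the variable true, and $\max\{1,\frac{h}{1-h}\}$ otherwise. At a decision node where
$\z^*$ satisfies element $j$,
\begin{equation}\label{eq:V}
V(n)=\max\left\{V(p_j)V(s_j),\;
\max_{i\ne j}\Bigl(\max_{t\in\KK_n}\frac{t_i}{t_j}\Bigr)
\frac{M(p_i)}{\lo\PP_{p_j}(\z^*)}\,\frac{M(s_i)}{\lo\PP_{s_j}(\z^*)}\right\}.
\end{equation}
If $\z^*\not\models n$, both $R(n)$ and $V(n)$ equal one by convention.

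Now let $r$ be any node with $\z^*\models r$, regarded as the root. Write
$\theta^*_v$ for the coordinate of $\theta$ that $\z^*$ selects at the vtree node
$v$, starting from $r$. For $n$ normalised for $v$, put
\[
c^*_{n,i}=\max_{\theta\in\Theta}\;\theta_{n,i}/\theta^*_v .
\]

\begin{theorem}[{contains \cite[Theorems 5 and 6]{csdd}}]\label{th:map}
In every CSDD, for every node $n$ and every $r$ as above:
\begin{itemize}
\item[(i)] $M(n)=\max_{\z\sim\e}\up\PP_n(\z)$;
\item[(ii)] $\max_\Theta\PP_r(\z)/\PP_r(\z^*)=\PP^{c^*}_r(\z)$ for all $\z$, and
$R(r)=\MAP_{c^*}(r)$;
\item[(iii)] $R(r)\le V(r)$, with equality if the CSDD is singly connected.
\end{itemize}
\end{theorem}

All three parts come from the following identity.

\begin{lemma}\label{lem:prod}
For each vtree node $v$, let $d_v$ be either the constant one or a weight of a node
normalised for $v$. Let $D_v$ be the product of these factors over the subtree
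rooted at $v$. For $n$ normalised for $v$, put
$c_{n,i}=\max_\Theta\theta_{n,i}/d_v$. Then, for every such $n$ and every $\z$,
\[
\max_{\theta\in\Theta}\frac{\PP^\theta_n(\z)}{D_v}=\PP^c_n(\z),
\qquad\text{and}\qquad
\max_{\z\sim\e}\,\max_{\theta\in\Theta}\frac{\PP^\theta_n(\z)}{D_v}=\MAP_c(n).
\]
\end{lemma}

In \cite{csdd}, $\z^*$ is called \emph{robust} if
$\max_\Theta\PP_r(\z)/\PP_r(\z^*)<1$ for every $\z\sim\e$ other than $\z^*$.
Theorem \ref{th:map}(ii) decides this for any topology. For each unobserved
variable, run $\MAP_{c^*}$ with that variable added to the evidence in the state
opposite to $\z^*$. Robustness holds exactly when all the outputs are below one.

Each weight $c^*_{n,i}$ is the maximum of a ratio of linear functions, with positive
denominator, over one local polytope or a product of two. Such a problem is
equivalent to a linear program with one more variable \cite{cc}. Both this test and
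recursion \eqref{eq:V} thus take linearly many local linear programs and
polynomially many arithmetic operations.

\begin{example}
In Section \ref{sec:ex}, take no evidence and let $\z^*$ make $A$ and $B$ true. The
weights $c^*$ are $(1,\frac34)$ at both $r$ and $b$. The other configurations get
the values $\frac34$, $\frac34$ and $\frac9{16}$, so $\z^*$ is robust. Recursion
\eqref{eq:V} gives $V(r)=\frac34\cdot\frac{6/7}{4/7}=\frac98$ and cannot certify this.
\end{example}

\section{Conclusions}\label{sec:conc}

The correctness of the three CSDD algorithms rests on two facts: a signed bound is
attained when no node is reached with both signs, and a complete configuration uses
one weight per vtree node. The second fact also answers the robustness half of the
question raised in the conclusions of \cite{csdd}. We have not addressed the other
half, exact conditional inference in multiply connected CSDDs, nor the brute-force
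procedure sketched there for it.

\appendix
\section*{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
At a terminal node both claims hold by definition. At a decision node, sum
\eqref{eq:psdd} over $\z\sim\e$, with coefficient $1-\mu$ or $-\mu$ according to the
state of $X$ if $X$ is a variable of $n$. As $u_i$ and $w_i$ have disjoint
variables, this gives $F_n=\sum_i\theta_{n,i}F_{u_i}F_{w_i}$. Since $F_{w_i}\ge0$
and $a_i=|a_i|\eps_i$, induction yields
\begin{equation}\label{eq:chain}
\eps F_n\;\ge\;\sum_i\theta_{n,i}\,|a_i|\,\eps_iF_{w_i}
\;\ge\;\sum_i\theta_{n,i}\,|a_i|\,m(w_i,\eps_i)\;\ge\;m(n,\eps).
\end{equation}
The three steps use the claim for $(u_i,\eps)$, the claim for $(w_i,\eps_i)$, and
$\theta_n\in\KK_n$. If $\theta$ solves all the calls reached, each step is an
equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
If no node is reached from $(n,\eps)$ with both signs, give each node a minimiser
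for its only call. Lemma \ref{lem:chain} then shows that
$m(n,\eps)=\min_\Theta\eps F_n$.

(i) At nodes without $X$ we have $\eps\,m(n,\eps)\ge0$. This is clear at terminal
nodes. If it holds at the children of $n$, then every $\eps_i$ equals $\eps$, and
\eqref{eq:signed} passes it on to $n$. So the sign never changes, and $m$ is exact.
With $\eps_i=\eps$, Equation \eqref{eq:signed} is recursion \eqref{eq:marg} for
$m(\cdot,1)$ and its upper version for $-m(\cdot,-1)$. These are therefore $\lo\pi$
and $\up\pi$.

(ii) By the above, $|a_i|\,m(w_i,\eps_i)$ is $a_i\lo\pi(w_i)$ if $a_i\ge0$ and
$a_i\up\pi(w_i)$ otherwise. So $m(\cdot,1)$ obeys \eqref{eq:cond} and equals $g$,
and Lemma \ref{lem:chain} gives the inequality. In a singly connected CSDD no node
is reached twice, which gives equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
If $\z\not\models n$, both sides of the first identity vanish. Otherwise
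$\PP^\theta_n(\z)/D_v$ is a product of positive factors $\theta_{n',i}/d_{v'}$, one
for each vtree node $v'$ in the subtree rooted at $v$. The factor at $v'$ involves
only nodes normalised for $v'$. Different factors thus depend on different
components of $\Theta$ and can be maximised simultaneously, giving $\PP^c_n(\z)$.

For the second identity, the sum in \eqref{eq:psdd} is also a maximum, and a prime
and its sub have disjoint variables. Hence $\max_{\z\sim\e}\PP^c_n(\z)$ obeys
\eqref{eq:map}, with the same terminal values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:map}]
(i) Apply Lemma \ref{lem:prod} with $d_v=1$.

(ii) Apply it with $d_v=\theta^*_v$. Then $D_v=\PP_n(\z^*)$ for the node $n$ that
$\z^*$ visits at $v$. This proves (ii), and more generally $R(n)=\MAP_{c^*}(n)$ at
every visited node.

(iii) Compare \eqref{eq:map} with \eqref{eq:V} at the visited nodes, from the leaves
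up. At terminal nodes $R=V$ by definition. At a decision node where $\z^*$ satisfies
element $j$, we have $c^*_{n,i}=\max_{t\in\KK_n}t_i/t_j$, so term $j$ of
\eqref{eq:map} is $R(p_j)R(s_j)$. For $i\ne j$, Lemma \ref{lem:prod} and (i) give
\[
\MAP_{c^*}(p_i)=\max_{\z\sim\e}\,\max_{\theta\in\Theta}
\frac{\PP_{p_i}(\z)}{\PP_{p_j}(\z^*)}\le\frac{M(p_i)}{\lo\PP_{p_j}(\z^*)},
\]
and likewise for the subs. Thus $R\le V$, term by term. In a singly connected CSDD
the diagrams rooted at $p_i$ and $p_j$ share no node, nor do those rooted at $s_i$
and $s_j$. Numerator and denominator can then be optimised separately, and equality
holds throughout.
\end{proof}

\section*{Testing Exactness of the Conditional Bound}

This is not needed above, but \eqref{eq:chain} also gives a test of the kind
described in \cite{csdd}. Starting from $(r,1)$, do not follow $(u_i,\eps)$ when
$F_{w_i}=0$, and do not follow $(w_i,\eps_i)$ when $a_i=0$. As the weights are
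positive, neither condition depends on $\theta$. In \eqref{eq:chain} the skipped
calls have coefficient zero and the others have positive coefficients. So
$g(r)=\lo F_r$ if and only if one $\theta$ solves all the calls still reached. A node
has at most two calls, so this is one linear feasibility problem per node.

\end{document}
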